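# Market demand for three or more substitutes generically reveals a homothetic population, up to pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does market demand say about the consumers behind it? We study populations with fixed incomes and homothetic preferences over three or more gross substitutes. For a population that is generic in the sense of Baire category, every other gross-substitutes population with the same market demand is obtained by pooling its members. The number of consumers and the dimension of heterogeneity are unrestricted and need not be known. The reason is geometric: a generic continuous affine map from any compact metrizable convex set to the domain of substitutes is an embedding onto a face. If competing populations are also homothetic, both results persist in the topology of Hölder convergence of all orders below one. They fail in the $C^1$ topology. We apply the results to the recovery of preference distributions and to robust welfare analysis.

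## 1 Introduction

Can consumers be reconstructed from the sum of their demands? The usual answer is that they cannot, unless the analyst knows a great deal about them in advance. Market demand is one function of prices, and a population consists of many such functions.

Sandomirskiy and Ushchev (2024) turn this question into convex geometry. For homothetic consumers, aggregation averages logarithmic expenditure functions, so the populations behind a market demand are the ways of writing a point of a convex set as an average. With two substitutable goods, this set is a simplex whose extreme points are the linear preferences. A population of linear consumers can then be recovered, and every other population looks like a linear one. For three or more goods, they leave open what the extreme points are and whether the set is a simplex.

We show that a third good changes the answer. Every population with homothetic preferences over substitutes can be perturbed, arbitrarily slightly, so that its market demand reveals it. The only remaining ambiguity is the unavoidable one: a group of consumers can be replaced by its aggregate consumer.

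The idea is that substitution effects cannot cancel. If the market's spending on a good does not respond to a price, nobody's spending does. With three goods, such non-responses can be arranged so that the budget constraint becomes a Cauchy-type functional equation, which forces everybody to respond in the same proportions as the market. Small perturbations can therefore write restrictions on individuals into market demand.

For $n\ge3$ goods, we obtain the following.

(i) *Generic identification.* For a generic homothetic population with substitutes, every population with the same market demand is a pooling of it (Theorem 1). Competing consumers need only exhaust their budgets and satisfy gross substitutability. They may be non-homothetic or irrational.

(ii) *The geometry of substitutes.* Every compact metrizable convex set appears as a face of the domain of homothetic substitutes, and a generic continuous affine image of it is such a face (Theorem 2). In particular, a generic preference is indecomposable and the domain is not a simplex.

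(iii) *The role of smoothness.* If competing consumers are homothetic, both results hold within the space of demands that are locally Hölder of every order below one. They fail within the space of $C^1$ demands (Theorem 3).

Genericity is topological throughout, and we make no probabilistic claim. Exact identification fails, for example, for CES consumers who buy all goods.

We give two applications in the same setting.

**Recovering the population.** A generic population is the unique most dispersed one compatible with its market demand. Maximizing dispersion remains consistent when demand is observed with a vanishing error.

**Robust welfare analysis.** Sandomirskiy and Ushchev show that the representative consumer gives the lowest equivalent variation compatible with market demand. For a generic population, the true value is the *highest* compatible one. Across all market demands, however, the set of compatible distributions of welfare changes can approximate any set that meets a few elementary conditions.

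### 1.1 Related literature

Existing identification results for aggregate demand put structure on heterogeneity. Chiappori and Ekeland (2009) use exclusion restrictions within a group. Dunker, Hoderlein, and Kaido (2017) and Allen and Rehbeck (2020) use finitely many random coefficients. Le, Bariletto, Rinaldo, and Ho (2026) show how differential identities destroy identification even in parametric mixtures. The criterion of Sandomirskiy and Ushchev requires a known domain whose completion is a simplex. Our analyst assumes only gross substitutability.

Dense extreme points are known for convex functions (Johansen, 1974) and in multidimensional screening (Manelli and Vincent, 2007; Lahr and Niemeyer, 2024). This phenomenon corresponds to the one-point case of Theorem 2. The closest abstract result is that every metrizable simplex is a face of the Poulsen simplex (Lindenstrauss, Olsen, and Sternfeld, 1978). Generic smoothness of convex objects goes back to Klee (1959).

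The proofs borrow several ideas. In logarithmic coordinates, homothetic substitutes are L-convex functions, and we discretize them by the Lovász extension (Murota, 2003). We use the balancing of demand jumps as in Baldwin and Klemperer (2019). For three goods, the resulting diagrams are the honeycombs of Knutson and Tao (1999); see also Danilov and Koshevoy (2003). Encoding linear systems by small gadgets is standard in universality theorems such as De Loera and Onn (2006). Theorem 3 uses Behrend's (1946) sets to avoid unwanted triangles, as in Ruzsa and Szemerédi (1978).

## 2 Preliminaries

**Notation.** The vectors $e_1,\dots,e_n$ are the standard basis, $\mathbf 1=(1,\dots,1)$, and $\mathbf v=(1,2,\dots,n)$. The standard simplex is $\Delta_{n-1}$. For a compact metric space $T$, let $\mathcal P(T)$ be its Borel probability measures with the weak topology. A property is *generic* in a complete metric space if it holds on a countable intersection of open dense sets.

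**Demand and substitutes.** We use coordinates $w_i=-\ln p_i$. A consumer who spends a fixed budget is described by her expenditure shares $s:\mathbb R^n\to\Delta_{n-1}$, defined almost everywhere. The goods are *gross substitutes* if
$$\partial_j s_i\le 0\qquad\text{for all } i\ne j$$
in the sense of distributions. Let $\mathcal G$ be the convex set of all such share functions.

**Homothetic preferences.** A homothetic preference with expenditure function $E$ has shares $s=\nabla f$, where
$$f(w)=-\ln E(e^{-w_1},\dots,e^{-w_n}).$$
It exhibits substitutability if $s\in\mathcal G$. We identify such preferences with their share functions and denote their set by $\mathcal S\subset\mathcal G$.

The corresponding functions $f$ are exactly the non-decreasing submodular functions with $f(w+t\mathbf 1)=f(w)+t$. We call them *potentials*. For example, $\max_i(w_i-a_i)$ gives a linear preference, and $\Lambda(w)=\ln\sum_i e^{w_i}$ gives a CES preference.

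A preference is *regular* if $s$ is continuous and each $s_i$ is strictly decreasing in every $w_j$ with $j\ne i$.

**Topology on preferences.** Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure on $\mathbb R^n$. Both $\mathcal G$ and $\mathcal S$ are compact in this norm. On $\mathcal S$, it induces the topology used by Sandomirskiy and Ushchev. Appendix A proves these facts.

**Populations.** A population is a measure $\mu\in\mathcal P(\mathcal G)$, where $\mu(A)$ is the fraction of income held by consumers with shares in $A$. Given total income, market demand is equivalent to the aggregate share function
$$\bar\mu=\int s\,d\mu(s).$$
Extreme points of a domain are called *indecomposable* in it.

## 3 Revealed populations

A population $\nu$ is a *pooling* of $\mu$ if there are random share functions $g\sim\nu$ and $s\sim\mu$ with $\mathbb E[s\mid g]=g$. In words, the consumers of $\mu$ are divided into groups, possibly splitting their incomes, and each group is replaced by its aggregate. Pooling never changes market demand.

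**Definition 1.** A population $\mu$ is *revealed* if every $\nu\in\mathcal P(\mathcal G)$ with $\bar\nu=\bar\mu$ is a pooling of $\mu$.

A revealed $\mu$ is the only population of indecomposable elements of $\mathcal G$ with its market demand. Indeed, such a population $\nu$ exists by Choquet's theorem, and $\mathbb E[s\mid g]=g$ forces $s=g$ when $g$ is extreme (Phelps, 2001, Section 3 and Proposition 1.4). In particular, distinct revealed populations have distinct market demands.

**Theorem 1.** *Let $n\ge3$.*

*(i) A generic population in $\mathcal P(\mathcal S)$ is revealed.*

*(ii) Let $T$ be a non-empty compact metric space of consumer types. In the uniform metric, a generic continuous assignment of preferences $\sigma:T\to\mathcal S$ is injective, takes regular values, and makes the population $\sigma_*\beta$ revealed for every income distribution $\beta\in\mathcal P(T)$.*

We prove Theorem 1 in Appendix B.3. For finite $T$ and positive incomes, it says that the finest explanation of market demand gives the number of consumers, their incomes, and their preferences. The analyst need not know $T$ or $\sigma$. By regularity, every consumer buys every good and has a continuous demand.

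The following example shows what the third good contributes.

*Example 1.* Let $n=3$, put $y_i=w_i-w_3$, and consider
$$f_\kappa(w)=w_3+\tfrac12\max\{0,\ y_1,\ y_2,\ y_1+y_2-\kappa\},\qquad\kappa\ge0.$$
On the four linearity regions, the shares are $(0,0,1)$, $(\frac12,0,\frac12)$, $(0,\frac12,\frac12)$, and $(\frac12,\frac12,0)$.

An individual share is constant wherever the aggregate share is constant, and zero wherever it is zero. So any member of an underlying population has shares $(0,0,1)$, $(a,0,1-a)$, $(0,b,1-b)$, and $(a,b,0)$, with $a+b=1$.

For $\kappa=0$ there is no further restriction, and $f_0$ aggregates two linear consumers. For $\kappa>0$, the two middle regions have a common boundary across which the share of good 3 does not change. Hence $a=b$, and the preference is indecomposable.

Neither the third good nor substitutability can be dropped.

**Proposition 1.** *(i) For $n=2$, revealed populations are nowhere dense in $\mathcal P(\mathcal S)$.*

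*(ii) For any $n\ge2$, a finite homothetic population containing two distinct preferences has the same market demand as some homothetic population, not required to exhibit substitutability, that is not a pooling of it.*

*Proof.* (i) A revealed population consists of indecomposable preferences. For two substitutes these are linear (Sandomirskiy and Ushchev, 2024, Section 5.2), and linear preferences form a closed proper subset of $\mathcal S$.

(ii) Split the population into two groups with distinct aggregate preferences, so that $E=E_1^{\lambda}E_2^{1-\lambda}$ with $0<\lambda<1$. Let $\varphi$ be smooth and compactly supported, with small $C^2$ norm. The functions
$$G_\pm(q_1,q_2)=q_1^{\lambda}q_2^{1-\lambda}e^{\pm\varphi(\ln(q_1/q_2))}$$
are increasing, concave, and homogeneous. Thus $G_\p(E_1,E_2)$, for either sign, is an expenditure function, and the two aggregate to $E$ with equal incomes. As $\varphi$ varies, their logarithms span an infinite-dimensional space. Poolings of a finite population stay in a finite-dimensional one. ∎

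### 3.1 Application: recovering the population

Define $V(\nu)=\int\|s\|^2\,d\nu(s)$. For a given market demand, this is the variance of shares up to a constant.

**Corollary 1.** *A revealed population $\mu$ is the unique maximizer of $V(\nu)$ subject to $\bar\nu=\bar\mu$. Suppose also that $\|\hat s_N-\bar\mu\|\le\delta_N\to0$ and that $\hat\mu_N$ maximizes $V(\nu)$ subject to $\|\bar\nu-\hat s_N\|\le\delta_N$. Then $\hat\mu_N\to\mu$.*

*Proof.* For a pooling, $V(\mu)-V(\nu)=\mathbb E\|s-g\|^2$. This gives the first claim. Since $\mu$ is feasible for each $N$, every limit point $\nu$ of $\hat\mu_N$ satisfies $\bar\nu=\bar\mu$ and $V(\nu)\ge V(\mu)$. Hence $\nu=\mu$. ∎

### 3.2 Application: robust welfare analysis

Fix a price change from $p^0$ to $p^1$. For $s\in\mathcal S$, let
$$X(s)=\ln E(p^0)-\ln E(p^1).$$
This is a continuous affine function of $s$. Per unit of total income, the equivalent variation of a population is $W(\mu)=\int(e^{X}-1)\,d\mu$. Let $[\underline W(s),\overline W(s)]$ be its range over populations in $\mathcal P(\mathcal S)$ with aggregate $s$.

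**Corollary 2.** *Let $n\ge3$. For a generic $\mu\in\mathcal P(\mathcal S)$, we have $W(\mu)=\overline W(\bar\mu)$ for every price change.*

*Proof.* By Jensen's inequality, pooling cannot increase $W$. Apply Theorem 1. ∎

For a generic population, the representative consumer therefore understates the equivalent variation by the whole length of the robust range.

## 4 Faces of the domain of substitutes

A closed convex set $F\subset\mathcal G$ is a *face* if
$$\lambda g+(1-\lambda)g'\in F,\qquad g,g'\in\mathcal G,\quad 0<\lambda<1,$$
implies $g,g'\in F$. Faces of $\mathcal S$ are defined likewise. A face is an assumption on individuals that market demand can certify: if the aggregate satisfies it, so does everybody.

Let $K$ be a non-empty compact metrizable convex subset of a locally convex Hausdorff space. Denote by $\mathcal A(K)$ the complete metric space of continuous affine maps $K\to\mathcal S$ with the uniform distance.

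**Theorem 2.** *Let $n\ge3$. A generic $\Phi\in\mathcal A(K)$ is injective, and its image is a face of $\mathcal G$ consisting of regular preferences.*

Theorem 1 comes from the case $K=\mathcal P(T)$. Other choices of $K$ address the questions left open by Sandomirskiy and Ushchev.

**Corollary 3.** *Let $n\ge3$.*

*(i) A generic preference in $\mathcal S$ is indecomposable. No closed proper subset of $\mathcal S$ has $\mathcal S$ as its completion, that is, as its closed convex hull.*

*(ii) Every $K$ as above is affinely homeomorphic to a face of $\mathcal S$ lying in any prescribed non-empty open subset of $\mathcal S$. In particular, $\mathcal S$ is not a simplex.*

*Proof.* For (i), take $K$ to be a point. A closed generating set contains all extreme points by Milman's theorem (Phelps, 2001, Proposition 1.5). For (ii), perturb a constant map. If $K$ is a square, its center has two representations by extreme points. ∎

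The proof of Theorem 2 is in Appendices B.1 and B.2. We first approximate shares by step functions, so that $\Phi(K)$ is approximately described by finitely many linear inequalities among their jumps. We then add a small mass of linear consumers whose jumps form a circuit computing these inequalities.

To make the circuit binding, we split each jump into many small ones and repeat Example 1 at every relevant crossing. On the resulting grid, an individual's three shares are nearly of the form $a(m_1)$, $b(m_2)$, and $c(m_1+m_2)$. Her budget constraint gives
$$a(m_1)+b(m_2)+c(m_1+m_2)=\text{const},$$
so $a$ and $b$ have a common slope.

### 4.1 How smooth can demand be?

Let $\mathcal S^\circ$ consist of the share functions in $\mathcal S$ that are locally Hölder of every order $\alpha<1$. Give it the completely metrizable topology of $C^\alpha$ convergence on compact sets for all $\alpha<1$.

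**Theorem 3.** *Let $n\ge3$.*

*(i) Under uniform convergence, a generic continuous affine map $K\to\mathcal S^\circ$ is injective, and its image is a face of $\mathcal S$. Consequently, for a generic continuous $\sigma:T\to\mathcal S^\circ$ and every $\beta\in\mathcal P(T)$, each population in $\mathcal P(\mathcal S)$ with the market demand of $\sigma_*\beta$ is a pooling of $\sigma_*\beta$.*

*(ii) Among the $C^1$ share functions in $\mathcal S$, with the topology of $C^1$ convergence on compact sets, the decomposable ones contain an open dense set.*

The proof is in Appendix B.4. Part (ii) shows that generic identification fails in the $C^1$ topology even for a single consumer.

### 4.2 Application: distributions of welfare changes

Assume that $p^0$ and $p^1$ are not proportional. The function $X$ takes values in
$$I=\Big[\min_i\ln(p_i^0/p_i^1),\ \max_i\ln(p_i^0/p_i^1)\Big].$$
Let $\mathcal W(s)$ be the set of distributions of $X$ over populations in $\mathcal P(\mathcal S)$ with aggregate $s$.

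Call a subset of $\mathcal P(I)$ *admissible* if it is non-empty, compact, convex, and closed under mean-preserving contractions, and its members have a common mean. Every $\mathcal W(s)$ is admissible, since contractions are implemented by pooling.

With two substitutes, $\mathcal W(s)$ consists of the contractions of one distribution, as in Bayesian persuasion. With three, there is no restriction beyond admissibility, up to approximation.

**Proposition 2.** *Let $n\ge3$. Every admissible set $\mathcal W$ is a limit of sets $\mathcal W(s)$ with regular $s\in\mathcal S$, in the Hausdorff distance induced by the Wasserstein metric.*

*Proof.* Choose a fine finite net $\nu_1,\dots,\nu_r$ in $\mathcal W$. By averaging within quantile bins, we may assume that $\nu_j$ is uniform on $N$ points $t_{j1},\dots,t_{jN}$, counted with multiplicity.

Let $K\subset\mathbb R^{r\times N}$ be the convex hull of the points
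$$k_{ja}=e_{ja}-\frac1N\sum_b e_{jb}.$$
Since the means agree, there is an affine $\xi:K\to I$ with $\xi(k_{ja})=t_{ja}$. A combination of these points equals zero exactly when its weights do not depend on $a$. Thus, under any measure on $K$ with mean zero, the law of $\xi$ is a contraction of a mixture of the $\nu_j$ and lies in $\mathcal W$. Each $\nu_j$ is such a law.

Map $K$ affinely to Cobb–Douglas preferences so that $X$ equals $\xi$. By Theorem 2, this map is uniformly close to an embedding $\Phi$ onto a face of regular preferences. Populations with aggregate $\Phi(0)$ are exactly the images of mean-zero measures on $K$ (Appendix A). Since $X\circ\Phi$ is uniformly close to $\xi$, the set $\mathcal W(\Phi(0))$ is close to $\mathcal W$. ∎

## References

Allen, R., and J. Rehbeck (2020). Identification of random coefficient latent utility models. arXiv:2003.00276.

Baldwin, E., and P. Klemperer (2019). Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87.

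Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32.

Chiappori, P.-A., and I. Ekeland (2009). The microeconomics of efficient group behavior: identification. *Econometrica* 77.

Danilov, V., and G. Koshevoy (2003). Discrete convexity and Hermitian matrices. *Proceedings of the Steklov Institute of Mathematics* 241.

De Loera, J., and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17.

Dunker, F., S. Hoderlein, and H. Kaido (2017). Nonparametric identification of random coefficients in endogenous and heterogeneous aggregate demand models. cemmap working paper CWP11/17.

Johansen, S. (1974). The extremal convex functions. *Mathematica Scandinavica* 34.

Klee, V. (1959). Some new results on smoothness and rotundity in normed linear spaces. *Mathematische Annalen* 139.

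Knutson, A., and T. Tao (1999). The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *Journal of the American Mathematical Society* 12.

Kuipers, L., and H. Niederreiter (1974). *Uniform Distribution of Sequences.* Wiley.

Lahr, P., and A. Niemeyer (2024). Extreme points in multi-dimensional screening. Working paper.

Le, D., N. Bariletto, A. Rinaldo, and N. Ho (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Lindenstrauss, J., G. Olsen, and Y. Sternfeld (1978). The Poulsen simplex. *Annales de l'Institut Fourier* 28.

Manelli, A., and D. Vincent (2007). Multidimensional mechanism design: revenue maximization and the multiple-good monopoly. *Journal of Economic Theory* 137.

Murota, K. (2003). *Discrete Convex Analysis.* SIAM.

Phelps, R. (2001). *Lectures on Choquet's Theorem,* 2nd ed. Springer.

Ruzsa, I., and E. Szemerédi (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18.

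Sandomirskiy, F., and P. Ushchev (2024). The geometry of consumer preference aggregation. arXiv:2405.06108.

## Appendix A. Share functions and their topology

**Potentials.** A continuous $f$ is submodular if and only if $a_{ij}=-\partial_i\partial_jf$ is a non-negative measure for all $i\ne j$. Hence every preference in $\mathcal S$ has a potential.

Conversely, a potential is Lipschitz and satisfies $\sum_i\partial_if=1$, so
$$\nabla^2f=\sum_{i<j}a_{ij}\,(e_i-e_j)(e_i-e_j)^{\top}.\tag{1}$$
It is therefore convex, with subgradients in $\Delta_{n-1}$. The function $\exp(-f(-\ln p))$ is then an infimum of Cobb–Douglas expenditure functions, and so is an expenditure function.

**Compactness.** For $s\in\mathcal G$, the budget constraint gives $\partial_is_i\ge0$. Each partial derivative of the bounded function $s$ thus has a fixed sign. It follows that $\mathcal G$ is bounded in $BV_{\rm loc}$. Being closed and uniformly bounded, it is compact in $\|\cdot\|$.

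Potentials normalized by $f(0)=0$ form a compact set under locally uniform convergence, which is the topology of Sandomirskiy and Ushchev. By convexity, this convergence implies convergence of gradients almost everywhere. Hence $f\mapsto\nabla f$ is a homeomorphism onto $\mathcal S$.

**Faces.** If $\bar\nu$ lies in a face $F$, then $\nu(F)=1$. Otherwise, some closed ball disjoint from $F$ has positive mass. The conditional mean of $\nu$ on that ball would lie both in the ball and in $F$.

**Parts.** For $0<\varepsilon<1$, call $g\in\mathcal G$ an *$\varepsilon$-part* of $s$ if $s=\varepsilon g+(1-\varepsilon)g'$ for some $g'\in\mathcal G$. The sign restrictions give
$$0\le g_i\le s_i/\varepsilon,\qquad|\partial_jg_i|\le|\partial_js_i|/\varepsilon\qquad\text{for all }i,j.\tag{2}$$
An $\varepsilon$-part of a map $\Phi\in\mathcal A(K)$ is an $\varepsilon$-part of some $\Phi(k)$.

By compactness, if $\Phi_N\to\Phi$, then every limit point of $\varepsilon$-parts of $\Phi_N$ is an $\varepsilon$-part of $\Phi$. Therefore the set
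$$U_\varepsilon=\{\Phi\in\mathcal A(K):\ \operatorname{dist}(g,\Phi(K))<\varepsilon\text{ for every $\varepsilon$-part $g$ of }\Phi\}$$
is open.

## Appendix B. Proofs

### B.1 Approximation by step functions

A hyperplane $\{w_i-w_j=c\}$ has *type* $\{i,j\}$ and *level* $c$. A locally finite family of such hyperplanes divides $\mathbb R^n$ into open *cells*. Adjacent cells meet along relatively open *facets*.

Suppose that $g\in\mathcal G$ is constant on cells, and consider a facet of type $\{i,j\}$. For $l\ne i,j$, the share $g_l$ is non-increasing in both $w_i$ and $w_j$, so it has no jump there. As $w_i-w_j$ increases, $g$ thus jumps by $x(e_i-e_j)$ with $x\ge0$. We call $x$ the *weight* of $g$ on the facet.

The *$\delta$-grid* consists of the hyperplanes of all types with levels in $\delta\mathbb Z$. Call $\Phi\in\mathcal A(K)$ a *step map* if there are $\delta,R>0$ such that every $s\in\Phi(K)$ is constant on the cells of the $\delta$-grid and
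$$s_j(w)=0\quad\text{whenever}\quad w_j<\max_iw_i-R.\tag{3}$$

**Lemma 1.** *Every $\Phi\in\mathcal A(K)$ can be approximated arbitrarily well by step maps. Any sufficiently small mesh $\delta$ can be used.*

*Proof.* Let $\Gamma(w)_j=\max\{w_j,\max_iw_i-R\}$. This map is monotone, preserves coordinatewise maxima, and commutes with translations along $\mathbf 1$. So $f\circ\Gamma$ is a potential whenever $f$ is. Define
$$\hat f(w)=\int_0^1(f\circ\Gamma)\big(\delta\lfloor w/\delta+t\mathbf 1\rfloor\big)\,dt.$$
Rounding preserves coordinatewise maxima and minima, so $\hat f$ is non-decreasing and submodular. The integrand increases by $\delta$ when $t$ increases by one, so $\hat f(w+t\mathbf 1)=\hat f(w)+t$.

On a cell of the grid, the jump times of the integrand are affine in $w$ and occur in a fixed order. Hence $\hat f$ is affine there. Property (3) holds with $R+2\delta$ in place of $R$.

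Finally, $|\hat f-f\circ\Gamma|\le\delta$, and $f\circ\Gamma=f$ where $\max_iw_i-\min_iw_i\le R$. Apply the continuous linear operation $f\mapsto\hat f$ to $\Phi$, with $R$ large and $\delta$ small. ∎

### B.2 Proof of Theorem 2

The main step is the following lemma.

**Lemma 2.** *For $n\ge3$, every $U_\varepsilon$ is dense in $\mathcal A(K)$.*

*Proof.* Fix a step map $\Phi_0(k)=\nabla f_k$ and a number $0<\zeta<\varepsilon/2$. Let $O$ be the open $\zeta$-neighborhood of $\Phi_0(K)$ in $\mathcal G$. It suffices to find a map within $\zeta$ of $\Phi_0$ whose $\varepsilon$-parts all lie in $O$. Below, "part" means $\varepsilon$-part.

*Step 1: finitely many inequalities.* Let $\mathcal H$ be the compact convex set of all $g\in\mathcal G$ that are constant on grid cells and satisfy (3). By (2), it contains every part of $\Phi_0$. Write $x_\Pi(g)$ for the weight on a grid facet $\Pi$.

All members of $\mathcal H$ equal $e_1$ on one fixed cell and $e_2$ on another. Hence the weights determine $g$. Following a path between these two cells also expresses the constant $1$ as a finite signed sum of weights.

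Let $g\in\mathcal H\setminus O$. Separation in the product space of weights gives an affine function of finitely many weights that is negative at $g$ and positive on $\Phi_0(K)$. We can make it linear by substituting for the constant $1$. Its coefficients can then be made integer by perturbation and scaling.

By compactness of $\mathcal H\setminus O$, there is a finite list of inequalities
$$\sum_{\Pi\in J^+}x_\Pi\ \ge\ \sum_{\Pi\in J^-}x_\Pi\tag{4}$$
that hold on $\Phi_0(K)$ and whose common solutions in $\mathcal H$ lie in $O$. Here $J^\pm$ are finite multisets of facets. Adding one facet to both, we may assume that they are non-empty.

*Step 2: a circuit.* We use two kinds of auxiliary functions. Their coefficients $x,x'$ are non-negative continuous affine functions of $k$.

A *wire* is $x\max\{w_i-c,w_j\}$. Its gradient has weight $x$ on an entire hyperplane.

An *adder*, in translated coordinates $u=w-a$, is
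$$x\max\{u_1,u_2\}+x'\max\{u_1,u_2,u_3\}.$$
Its gradient has weights $x$, $x'$, and $x+x'$ on the half-hyperplanes
$$\Pi_1=\{u_1=u_2<u_3\},\quad\Pi_2=\{u_1=u_3>u_2\},\quad\Pi_3=\{u_1=u_2>u_3\},$$
and weight zero on $\Pi_4=\{u_1=u_3<u_2\}$.

We add finitely many wires and adders, one at a time, and adjoin their hyperplanes to the grid. We require that no two hyperplanes coincide. We also require that three hyperplanes share a flat of codimension two only if all belong to the grid or all belong to one adder. At each stage, this excludes only a null set of levels.

A *plate* is a facet of the original grid, the hyperplane of a wire, or one of the six open half-hyperplanes of an adder. Suppose that $g\in\mathcal G$ is constant on the cells of the enlarged arrangement. Then its weight is constant along each plate. Indeed, a face of codimension two inside a plate lies on exactly two hyperplanes. The four jumps around it sum to zero and have two linearly independent directions, so opposite weights agree.

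Similarly, summing the jumps of $g_1$ around the common flat of an adder gives
$$x_{\Pi_3}(g)=x_{\Pi_1}(g)+x_{\Pi_2}(g)\qquad\text{whenever }x_{\Pi_4}(g)=0.\tag{5}$$

Two plates carrying the same function $x(k)$ can be *linked* by a chain of new wires with coefficient $x(k)$. The first wire passes through one plate and the last passes through the other. Consecutive types in the chain, including those of the plates, have exactly one index in common. Such a chain exists because $n\ge3$, and each of its wires has an interval of possible levels.

For each inequality (4), use links and adders to obtain two plates carrying its two sides, evaluated at $\Phi_0(k)$. Then take one more adder, with $x$ equal to the right side and $x'$ equal to the non-negative slack. Link its $\Pi_1$ to the right side and its $\Pi_3$ to the left side.

When the construction is complete, choose a point on each crossing of consecutive members of a link that lies on no third hyperplane. Call these points *junctions*. They are distinct modulo $\mathbf 1$.

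Let $c_k$ be the sum of all wires and adders, plus a non-negative multiple of $w_1$. Choose this multiple so that $c_k(w+t\mathbf 1)=c_k(w)+Ct$ for a constant $C$ independent of $k$.

*Step 3: making the circuit small.* For a positive integer $L$, put
$$\Phi_L(k)=\frac{\nabla(Lf_k+c_k)}{L+C}.$$
Give grid facets multiplicity $L$ and all other plates multiplicity $1$. By (2), a part of $\Phi_L$ is constant on the cells of the enlarged arrangement. Call it *locked* if, at each junction, its two weights divided by their multiplicities are equal.

By (2), (5), and non-negativity of weights, a locked part satisfies (4). As $L\to\infty$, we have $\Phi_L\to\Phi_0$, while the arrangement stays fixed. Every limit point of locked parts therefore lies in $\mathcal H$ and satisfies (4), so it lies in $O$.

Fix $L$ so large that $\Phi_L$ is at distance less than $\zeta$ from $\Phi_0$ and all its locked parts lie in $O$. It remains to construct maps $\Psi_M\to\Phi_L$ such that every limit point of their parts is locked. Below, implicit constants do not depend on $M$ or $k$.

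*Step 4: modifying the junctions.* Split the jumps by averaging translates:
$$F(w)=\frac1{M(L+C)}\left(\sum_{a=1}^{LM}f_k(w+aM^{-3}\mathbf v)+\sum_{a=1}^{M}c_k(w+aM^{-3}\mathbf v)\right).$$
This is a potential, and it is affine in $k$.

Choose $r>0$ so that the tubes of radius $3r$ around the lines $z+\mathbb R\mathbf 1$, for junctions $z$, are disjoint and each meets only its own two hyperplanes. Consider one junction. Relabel the goods so that its types are $\{1,3\}$ and $\{2,3\}$, and set $y_i=(w_i-w_3)-(z_i-z_3)$.

For large $M$, on the tube of radius $2r$,
$$F=\text{affine}+\gamma\sum_{i=1}^2\sum_{a=1}^{N_i}(y_i-t_{ia})^+,\qquad\gamma=\frac{x(k)}{M(L+C)}.$$
Here $N_i$ is $M$ times the multiplicity of the corresponding plate. The thresholds $t_{ia}$ increase in $a$, have gaps at least $M^{-3}$, and are $O(M^{-2})$.

Define
$$P_\kappa(y)=\max_{m}\left\{\sum_{a\le m_1}(y_1-t_{1a})+\sum_{a\le m_2}(y_2-t_{2a})-\kappa m_1m_2\right\},$$
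where $m$ ranges over integer pairs with $0\le m_i\le N_i$. The double sum in the formula for $F$ is $P_0$. Take $\kappa=M^{-5}$.

Raising $m_1$ from $a-1$ to $a$ changes the objective by $y_1-t_{1a}-\kappa m_2$, and similarly for $m_2$. For large $M$, the number $\kappa LM$ is smaller than the gaps. So the optimal $m_i$ is the same as for $P_0$, unless $y_i\in[t_{ia},t_{ia}+\kappa LM]$ for some $a$. In that case it is $a-1$ or $a$.

Near a square where both indices are in doubt, $P_\kappa$ is, up to a translation and an affine term,
$$\max\{0,\ y_1,\ y_2,\ y_1+y_2-\kappa\}.$$
It follows that two linearity regions share an edge exactly when their indices differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,-1)$. Each such edge has a segment within $O(M^{-2})$ of the origin.

Thus the convex function $P_\kappa$ has kinks only of types $\{1,3\}$, $\{2,3\}$, and $\{1,2\}$, and is submodular in $w$. Moreover, $h=\gamma(P_\kappa-P_0)$ satisfies
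$$|h|+|\nabla h|=O(1/M).$$
On the tube, every value of $\nabla(F+h)$ is also a value of $\nabla F$ and so is non-negative.

Fix a smooth cutoff $0\le\chi\le1$ that is invariant along $\mathbf 1$, equals one on the $r$-tube, and is supported in the $2r$-tube. Then
$$\begin{aligned}\nabla(F+\chi h)&=(1-\chi)\nabla F+\chi\nabla(F+h)+O(1/M),\\ \partial_i\partial_j(F+\chi h)&=(1-\chi)\partial_i\partial_jF+\chi\,\partial_i\partial_j(F+h)+O(1/M).\end{aligned}$$
The remainders are bounded functions supported in the tube. There, $\partial_i\Lambda$ and $-\partial_i\partial_j\Lambda$ for $i\ne j$ are bounded below by a positive constant.

Perform this construction at every junction. For $\tau=C_1/M$, with a sufficiently large fixed $C_1$, the function
$$(1-\tau)\Big(F+\sum_z\chi_zh_z\Big)+\tau\Lambda$$
is therefore a potential for all large $M$. Let $\Psi_M(k)$ be its gradient. Then $\Psi_M\in\mathcal A(K)$ and $\Psi_M\to\Phi_L$.

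*Step 5: limits of parts are locked.* Let $g$ be a part of $s=\Psi_M(k)$. In the ball of radius $r$ around a junction $z$, let $D_m$ be the open convex region where $m$ is the unique maximizer. On $D_m$,
$$s=\text{const}+(1-\tau)\gamma\,(m_1,m_2,-m_1-m_2,0,\dots,0)+\tau\nabla\Lambda,$$
with the same constant for all $m$.

By (2), $g$ is $O(1/M)$-Lipschitz on each $D_m$. Also, $g_i$ has no jump across a boundary where $s_i$ has none.

Let $g(m)$ be its value at a point of $D_m$ within $O(M^{-2})$ of $z$. Up to errors of order $M^{-3}$,
$$\begin{aligned}g_1(m_1,m_2+1)&=g_1(m_1,m_2),\\ g_2(m_1+1,m_2)&=g_2(m_1,m_2),\\ (g_1+g_2)(m_1+1,m_2)&=(g_1+g_2)(m_1,m_2+1).\end{aligned}$$
The last relation holds because the shares of goods $3,\dots,n$ do not jump across the diagonal edge and all shares sum to one.

Put $a(m_1)=g_1(m_1,0)$ and $b(m_2)=g_2(0,m_2)$. Using the first two relations $O(M)$ times and the third once gives
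$$a(m_1+1)-a(m_1)=b(m_2+1)-b(m_2)+O(M^{-2}).$$
Average over $0\le m_i<N_i$ and multiply by $M$:
$$\frac{a(N_1)-a(0)}{N_1/M}=\frac{b(N_2)-b(0)}{N_2/M}+O(1/M).\tag{6}$$

As $M\to\infty$, the regions $D_{(0,0)}$, $D_{(N_1,0)}$, and $D_{(0,N_2)}$ tend to three of the four quadrants of the ball. On each of them, $g$ oscillates by $O(1/M)$. Along a convergent sequence of parts, the numerators in (6) therefore tend to the two weights of the limit. The denominators are the multiplicities, so the limit is locked.

For large $M$, all parts of $\Psi_M$ thus lie in $O$, and $\Psi_M$ is within $\zeta$ of $\Phi_0$. ∎

*Proof of Theorem 2.* We check the three properties in turn.

By Lemma 2, a generic $\Phi$ belongs to $U_{1/N}$ for all $N\ge2$. An $\varepsilon$-part is also an $\varepsilon'$-part for every $\varepsilon'<\varepsilon$. Hence every part of such a $\Phi$ lies in $\Phi(K)$, which is therefore a face.

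Maps that separate all pairs of points of $K$ at distance at least $1/N$ form an open set. It thus suffices to show that injective maps are dense. Choose continuous affine functions $\varphi_j:K\to[0,1]$, $j\ge1$, that separate points. Given a step map with potentials $f_k$ and mesh $\delta$, choose distinct $d_j\in(0,\delta)$ and replace $f_k$ by
$$(1-\tau)f_k+\tau\sum_{j\ge1}2^{-j}\Big(\varphi_j(k)\max\{w_1-d_j,w_2\}+(1-\varphi_j(k))w_1\Big).$$
For arbitrarily small $\tau>0$, the jump at $w_1-w_2=d_j$ determines $\varphi_j(k)$. So the new map is injective.

For regularity, impose the following conditions on the subdifferentials, for all $k\in K$ and $|w|\le N$:

- the diameter of $\partial f_k(w)$ is less than $1/N$;
- $\xi'_i<\xi_i$ whenever $i\ne j$, $\xi\in\partial f_k(w)$, and $\xi'\in\partial f_k(w+e_j/N)$.

These conditions are open, by compactness and the closed graph of the subdifferential. They can be achieved by mollifying and then mixing in a little of $\Lambda$. Together, over all $N$, they imply regularity. ∎

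### B.3 Proof of Theorem 1

For (ii), take $K=\mathcal P(T)$. The formula $\Phi(\beta)=\int\sigma\,d\beta$ identifies continuous assignments isometrically with $\mathcal A(K)$. Let $\Phi$ be as in Theorem 2, and suppose that $\bar\nu=\Phi(\beta)$.

The measure $\nu$ is supported on the face $\Phi(K)$. So it is the law of $\Phi(\pi)$ for a random $\pi\in\mathcal P(T)$. By injectivity, $\pi$ has mean $\beta$. Draw a type $t$ from $\pi$. Then $\sigma(t)$ has law $\sigma_*\beta$ and conditional mean $\Phi(\pi)$, so $\nu$ is a pooling of $\sigma_*\beta$.

For (i), finitely supported populations are dense. By (ii), revealed populations are therefore dense as well.

By Cartier's theorem, $\nu$ is a pooling of $\mu$ exactly when $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all continuous convex $\varphi$ on $\mathcal G$ (Phelps, 2001, Section 15). A countable dense family of such $\varphi$ suffices. For each of them, the non-negative function
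$$\mu\longmapsto\max_{\bar\nu=\bar\mu}\int\varphi\,d\nu-\int\varphi\,d\mu$$
is upper semicontinuous by compactness. Revealed populations form the common zero set of these functions, which is a countable intersection of open sets. ∎

### B.4 Proof of Theorem 3

**Averaging along a segment.** Let $A_\ell s(w)=\int_0^1s(w+t\ell\mathbf v)\,dt$. For smooth $s\in\mathcal S$, formula (1) gives
$$\frac d{dt}\langle\mathbf v,s(w+t\mathbf v)\rangle=\sum_{i<j}(i-j)^2a_{ij}(w+t\mathbf v).$$
Hence $\sum_{i<j}a_{ij}$ has integral at most $n$ along each such line. By mollification, we obtain three facts for all $s\in\mathcal S$.

- The function $A_\ell s$ has coefficients $a_{ij}\le n/\ell$. By interpolation, $A_\ell:\mathcal S\to\mathcal S^\circ$ is continuous.
- The total variation of $A_\ell s$ along any line parallel to $\mathbf v$ is bounded in terms of $n$.
- The map $A_\ell$ is injective. Indeed, if $A_\ell s=A_\ell s'$, any mollification of $s-s'$ is periodic along these lines, with zero mean and finite total variation. It is therefore zero.

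**A set of translations.** For every large prime $q$, there is a set $Y\subset\{0,\dots,q-1\}$ of size $N=q^{1-o(1)}$ with two properties.

(a) For distinct $i,j,l\le n$ and $b,b',b''\in Y$, the congruence
$$(i-j)b+(j-l)b'+(l-i)b''\equiv0\pmod q$$
implies $b=b'=b''$.

(b) The points $b/q$, $b\in Y$, have discrepancy $O(q^{-1/3})$ in $[0,1]$.

For (a), use Behrend's construction. Take integers below $q/n$ whose digits in base $nD$ are less than $D$ and whose digit vectors lie on one sphere. For $\ln D$ of order $\sqrt{\ln q}$, some sphere contains $q^{1-o(1)}$ of them. The congruence is then an equality without carries. It expresses one digit vector as a strict convex combination of the other two, so all three coincide.

Property (a) survives multiplication by a non-zero residue. Under a uniformly random multiplier, each non-trivial normalized Fourier coefficient has mean square at most $2/N$, by Parseval's identity. The Erdős–Turán inequality gives expected discrepancy $O(N^{-1/2}\ln q)$, which proves (b). For this inequality and Koksma's inequality below, see Kuipers and Niederreiter (1974, Chapter 2).

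**Proof of (i).** Let $\Phi:K\to\mathcal S^\circ$ be continuous and affine. As $\ell\to0$, we have $A_\ell\Phi\to\Phi$ uniformly in $\mathcal S^\circ$. Theorem 2 and the properties of $A_\ell$ show that injective maps are dense, and hence generic.

Define $U^\circ_\varepsilon$ like $U_\varepsilon$, but for maps into $\mathcal S^\circ$ and counting only parts in $\mathcal S$. Distances to $\Phi(K)$ are still measured in $\|\cdot\|$. This set is open. We show that it meets any given open neighborhood $\mathcal N$ of $\Phi$.

Put $\eta=\varepsilon/7$. Choose $\ell$ so small that $A_\ell\Phi\in\mathcal N$ and translations by $t\mathbf v$, $|t|\le2\ell$, move each element of $\mathcal S$ by less than $\eta$ in norm. By Lemmas 1 and 2, there is a step map $\Psi\in U_{\varepsilon\eta}$ with $A_\ell\Psi\in\mathcal N$ and with $\ell/\delta$ an integer.

For a large prime $q$, let $\theta=\delta/(4nq)$. By openness, $A_\theta\Psi\in U_{\varepsilon\eta}$. Set $t_b=\ell b/q$ and
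$$s^b_k(w)=A_\theta\Psi(k)(w+t_b\mathbf v),\qquad\widetilde\Psi(k)=\frac1N\sum_{b\in Y}s_k^b.$$
The coefficient $a_{ij}$ of $s_k^b$ is supported in
$$Z^b_{ij}=\big\{w:\operatorname{dist}\big(w_i-w_j+(i-j)t_b,\ \delta\mathbb Z\big)\le n\theta\big\}.$$
For $q>\max\{n,\ell/\delta\}$, the sets $Z^b_{ij}$ with different $b$ are a positive distance apart. Since $3n\theta<\delta/q$, property (a) also gives, for distinct $i,j,l$,
$$Z^b_{ij}\cap Z^{b'}_{jl}\cap Z^{b''}_{li}\ne\varnothing\quad\Longrightarrow\quad b=b'=b''.\tag{7}$$

*The map $\widetilde\Psi$ lies in $\mathcal N$.* By disjointness, $\widetilde\Psi(k)$ has Lipschitz constant $O(1/(N\theta))=q^{o(1)}$. Koksma's inequality bounds an integration error by variation times discrepancy. It gives
$$\sup_w|\widetilde\Psi(k)-A_\ell A_\theta\Psi(k)|=O(q^{-1/3}).$$
Removing $A_\theta$ changes this by $O(1/q)$. For every $\alpha<1$, interpolation now gives $C^\alpha$ distance at most $q^{-(1-\alpha)/3+o(1)}$ from $A_\ell\Psi(k)$, uniformly in $k$. So $\widetilde\Psi\in\mathcal N$ for large $q$.

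*Its parts split over the translates.* Let $g\in\mathcal S$ be an $\varepsilon$-part of $\widetilde\Psi(k)$, with coefficients $a_{ij}$ in (1). By (2), they are supported in $\bigcup_bZ^b_{ij}$. Let $a^b_{ij}$ be $N$ times the restriction to $Z^b_{ij}$.

For distinct $i,j,l$, the distribution $\partial_la_{ij}$ is symmetric in the three indices. By (7), it is supported in $\bigcup_b(Z^b_{ij}\cap Z^b_{jl}\cap Z^b_{li})$. Its restriction to the $b$th piece is $N^{-1}\partial_la^b_{ij}$, which is therefore symmetric too. Invariance along $\mathbf 1$ then gives
$$\partial_j\sum_{l\ne i}a^b_{il}=\sum_{l\ne i}\partial_la^b_{ij}=-\partial_ia^b_{ij}.$$
These are the integrability conditions for (1). Hence there is a function $\varphi^b$ whose Hessian has the form (1) with coefficients $a^b_{ij}$.

By (3), for large $R'$, the $j$th shares of all the $s^b_k$ vanish on the connected set $\{w_j<\max_iw_i-R'\}$. So $\partial_j\varphi^b$ is constant there. Normalize these constants to zero, for all $j$. Then
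$$g=\frac1N\sum_b\nabla\varphi^b.$$
By (2) and disjointness, both $\nabla\varphi^b$ and $s^b_k-\varepsilon\nabla\varphi^b$ have non-positive cross derivatives. Their $j$th coordinates are non-decreasing in $w_j$ and vanish for very negative $w_j$, so they are non-negative.

The sum $m_b=\sum_j\partial_j\varphi^b$ is a non-negative constant, and the $m_b$ average to one. If $m_b>0$, then $g^b=\nabla\varphi^b/m_b$ belongs to $\mathcal S$.

If $m_b\ge\eta$, then $g^b$ is an $\varepsilon\eta$-part of $s^b_k$. Translating back and using $A_\theta\Psi\in U_{\varepsilon\eta}$, we find that $g^b$ is within $3\eta$ of $\Psi(K)$. The remaining $g^b$ have total weight at most $\eta$ in $g$, and $\mathcal S$ has diameter less than two. By convexity, $g$ is within $5\eta$ of $\Psi(K)$, and hence within $6\eta<\varepsilon$ of $\widetilde\Psi(K)$.

Thus every $U^\circ_\varepsilon$ is dense, and a generic image is a face of $\mathcal S$. The statement about populations follows as in Appendix B.3.

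**Proof of (ii).** The condition that $\partial_js_i(0)<0$ for all $i\ne j$ is open. It is dense, by mixing with $\nabla\Lambda$.

Under this condition, all shares are positive and all cross derivatives are negative near the line $\mathbb R\mathbf 1$. Let $\varphi$ be a small non-zero smooth function that is invariant along $\mathbf 1$ and supported near this line. Then $s\pm\nabla\varphi$ are distinct elements of $\mathcal S$ with average $s$. ∎
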